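# Approximate k-Cover for Landmark Selection: Conditional Square-Root Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a graph with $n$ nodes and $m$ edges, landmark selection asks for $k$ nodes that lie on shortest paths between the largest possible fraction $\mathrm{OPT}_k$ of node pairs. The $k$-cover algorithms of Nguyen, Thai, Thai, Vu and Dinh find a $(1-1/e-\epsilon)$-approximation in $\tilde O(mk/\mathrm{OPT}_k)$ time, once sampling is included. We prove that, under the directed Cycle Hypothesis, the factor $k/\mathrm{OPT}_k$ cannot be replaced by any power below its square root.

The bound holds for every constant approximation ratio, on sparse, undirected, unweighted graphs, at every scale $k/\mathrm{OPT}_k=O(n^\gamma)$ with $0<\gamma\le 2/5$. It applies to constant $k$, and to polynomial $k$ when every prefix of the output must be approximately optimal. Under the Combinatorial Triangle Hypothesis, combinatorial algorithms need $n^{3/2-o(1)}$ time even for one landmark. An $\tilde O(m\sqrt{k/\mathrm{OPT}_k})$-time algorithm, for fixed $\epsilon$, shows that these exponents are tight.

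## 1 Introduction

Given a graph $G=(V,E)$, assign to each node pair $(s,t)$ the hyperedge of all nodes on shortest $s$–$t$ paths. *Landmark selection* [15], also called coverage centrality maximization, is the $k$-cover problem on this hypergraph.

Nguyen et al. [13] treat landmark selection and influence maximization in a common framework. Their algorithms BCA and DTA sample $\tilde O(k/\mathrm{OPT}_k)$ hyperedges and keep only an $\tilde O(n)$-size sketch. They also single out a *prefix property*: the first $j$ nodes returned should be a good solution for budget $j$. Their time bounds exclude the cost of sampling. For landmarks, each sample costs a graph search, so the total is $\tilde O(mk/\mathrm{OPT}_k)$. This can be quadratic on a sparse graph.

For influence maximization, Seddighin [17] and Zhang [20] recently obtained nearly linear time for every budget. It is natural to hope for the same with landmarks. To our knowledge, no superlinear lower bound was known for finding a constant-factor approximate set of landmarks, for an arbitrarily small constant.

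In this paper, we show that, under established fine-grained hypotheses, the improvement must stop at a square root. The difficulty is that an algorithm may return *any* sufficiently central node. The usual reductions for centrality use hubs, and a hub is itself a good answer. We need a graph in which every very central node reveals the solution of a hard problem, although all pairs count, including pairs of auxiliary nodes. We obtain one by spreading the irrelevant shortest paths over Hamming graphs.

Our contributions are the following.

- Under the Cycle Hypothesis, for $0<\gamma\le2/5$, approximating the best single landmark takes $n^{1+\gamma/2-o(1)}$ time on sparse graphs with $\mathrm{OPT}_1\ge n^{-\gamma}$. The bound survives a budget $k$ and an approximation loss $\alpha$ whenever $k\alpha=O(n^{1/2-5\gamma/4})$ (Theorem 1a).
- Under the same hypothesis, prefix solutions need time $m\sqrt{k/\mathrm{OPT}_k}$, up to $n^{o(1)}$ factors, for $k/\mathrm{OPT}_k$ up to $n^{2/5}$. In particular, they need a factor $\sqrt k$ even when $\mathrm{OPT}_k\ge0.9$ (Theorem 1b).
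- Under the Combinatorial Triangle Hypothesis, combinatorial algorithms need $n^{3/2-o(1)}$ time on sparse graphs, already for $k=1$ (Theorem 3).
- To show tightness, we combine known sampling ideas into a $(1-1/e-\epsilon)$-approximate prefix algorithm. For fixed $\epsilon$, it takes $\tilde O(m\sqrt{k/\mathrm{OPT}_k})\le\tilde O(m\sqrt n)$ time and $\tilde O(n)$ working space (Theorem 2).

For polynomial $k$ *without* the prefix requirement, our bounds do not determine the dependence on $k$.

## 2 Preliminaries

**Coverage.** Input graphs are connected, undirected and unweighted. We call them *sparse* if $m=O(n\log^2n)$. Let
$$E_{s,t}=\{v: d(s,v)+d(v,t)=d(s,t)\},\qquad f(S)=\frac{|\{(s,t):s\ne t,\ E_{s,t}\cap S\neq\emptyset\}|}{n^2}.$$
Up to a factor $1-1/n$, this is the weighted coverage of [13]. It is monotone and submodular. Put $\mathrm{OPT}_j=\max_{|S|\le j}f(S)$. Since endpoints count, $\mathrm{OPT}_k\ge k/(2n)$. The *load* of a node $v$ is $n^2f(\{v\})$, the number of ordered pairs it covers.

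**Definition 1 (Prefix solution).** A list $v_1,\dots,v_k$ is a *$\rho$-prefix solution* if $f(\{v_1,\dots,v_j\})\ge\rho\,\mathrm{OPT}_j$ for all $j\le k$.

**Hypotheses.** Algorithms are randomized and succeed with probability at least $2/3$.

- *Cycle Hypothesis* [11, 16]. For every $c>0$ there is an $\ell$ such that a directed $\ell$-cycle in a digraph with $N$ arcs cannot be detected in $O(N^{2-c})$ time.
- *Combinatorial Triangle Hypothesis* [18]. For no $c>0$ can a combinatorial algorithm detect a triangle in an $N$-vertex graph in $O(N^{3-c})$ time.

As usual, "combinatorial" informally excludes fast matrix multiplication. The first hypothesis has no such restriction.

Several other hypotheses were recently refuted [2, 9], including the Hyperclique Hypothesis, which supplied part of the evidence in [11]. We know of no refutation of the two above. Our proofs are explicit reductions, and remain valid as reductions in any case.

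### 2.1 Related Work

**Algorithms.** Yoshida [19] and Mahmoody et al. [12] introduced hyperedge sampling for centrality maximization. Pellegrina [14] refined the sample bounds using Rademacher averages and VC-dimension. Table 1 compares our bounds with that of [13].

**Table 1.** Running time on sparse graphs, including sampling and omitting $n^{o(1)}$ factors.

| Setting | BCA/DTA [13] | Upper bound (here) | Lower bound (here) | Hypothesis |
|---|---|---|---|---|
| $k=O(1)$, $\mathrm{OPT}_1\ge n^{-\gamma}$, $\gamma\le 2/5$ | $n^{1+\gamma}$ | $n^{1+\gamma/2}$ | $n^{1+\gamma/2}$ | Cycle |
| Prefix, $\mathrm{OPT}_k\ge0.9$, $k\le n^{2/5}$ | $nk$ | $n\sqrt k$ | $n\sqrt k$ | Cycle |
| Worst case, combinatorial | $n^2$ | $n^{3/2}$ | $n^{3/2}$ | Triangle |

**Lower bounds.** Fink and Spoerhase [8] proved APX-hardness of group betweenness maximization, which concerns ratios near one. Borassi et al. [5] gave conditional quadratic bounds for exact betweenness. The closest work is by Abboud, Grandoni and Vassilevska Williams [1], who proved conditional hardness of approximating the betweenness of a *specified* node. That does not make it hard to find some node of nearly maximum centrality.

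**Techniques.** We use color coding [3], the standard translation of cycles into distances in a layered graph (see [16]), and the connection between triangles and violated triangle inequalities [18]. The new ingredient is control of the load of every node. The sources of the matching algorithm are credited in Section 4.

## 3 Lower Bound from Cycle Detection

Let $N$ be the size parameter of the instance we reduce from. We write $x\lesssim y$ for $x\le yN^{o(1)}$. All constructed graphs have size $N^{O(1)}$.

### 3.1 Skeletons & Their Expansions

A *skeleton* is a connected graph $K$ with positive integer edge weights. Its weights and its weighted diameter are at most a constant $D$. We speak of *vertices* of $K$ and *nodes* of its unweighted expansion $G$, which is built as follows. Let $b=\lceil\log N\rceil$.

- Each vertex $u$ becomes a *cloud* $Q_u$. This is the Hamming graph on $[b]^{h_u}$, where two strings are adjacent if they differ in one position. If $h_u=0$, the cloud is a single node. Let $h=\max_uh_u\ge1$. Then $h=O(\log N/\log\log N)$, so $2^h\lesssim1$.
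- Each edge $uu'$ of weight $w$ becomes a *link*. This is a path of length $Ww$, where $W=(D+1)h+1$, between a designated *port* in $Q_u$ and one in $Q_{u'}$.

The graph $G$ is sparse. The *territory* $T(u)$ consists of $Q_u$ and the interior nodes of the links at $u$. The *mass* of $u$ is $|T(u)|\lesssim|Q_u|+\deg u$. The *trace* of a path in $G$ is the sequence of clouds it visits.

**Lemma 1.** *If a shortest $x$–$y$ path of $G$ visits a cloud, its trace is a shortest $u$–$u'$ path of $K$, where $x\in T(u)$ and $y\in T(u')$.*

*Proof.* Let the first and last cloud nodes of the path lie in $Q_u$ and $Q_{u'}$. Then $x\in T(u)$ and $y\in T(u')$. A shortest $u$–$u'$ path of $K$ has at most $D+1$ vertices, and clouds have diameter at most $h$. So these two cloud nodes are at distance at most
$$Wd_K(u,u')+(D+1)h<W\,(d_K(u,u')+1).$$
Between them the path traverses whole links. Its trace is therefore a walk of integer weight less than $d_K(u,u')+1$, and hence a shortest path. ∎

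**Lemma 2.**

*(a) If $v$ is interior to a link with end $p$, then $\mathrm{load}(v)\lesssim\mathrm{load}(p)+n$.*

*(b) Suppose that $u$ is not interior to any shortest path of $K$, and that at most $\beta$ links share a port of $Q_u$. For an edge $e$ at $u$, consider its other end together with all vertices reached from $u$ by a shortest path starting with $e$. If these have total mass at most $\Lambda$ for every $e$, then every node of $Q_u$ has load $\lesssim\beta^2|Q_u|\Lambda$.*

*Proof.* (a) A path through $v$ contains $p$ unless one of its endpoints is interior to the link. There are $\lesssim n$ such pairs.

(b) Consider a shortest $x$–$y$ path through $v\in Q_u$. At the cost of a factor two, assume that its trace starts at $u$. By Lemma 1, it meets $Q_u$ in one segment, from some $p$ to some $q$. This segment is a shortest path in the Hamming graph, so $v_i\in\{p_i,q_i\}$ in every coordinate $i$. Hence there are at most $(2b-1)^{h_u}\le2^h|Q_u|$ possibilities for $(p,q)$.

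Given $p$, the node $x$ is $p$ or is interior to a link at $p$. This leaves $\lesssim\beta$ choices. Given $q$, either $y=q$ or the path leaves along one of at most $\beta$ links. By Lemma 1, this leaves at most $1+\beta\Lambda$ choices for $y$. ∎

### 3.2 The Construction

**From cycles to distances.** Fix $\ell\ge3$, and let $H$ be a digraph with $N$ arcs and no isolated vertices. We build a layered graph $L$.

1. Color the vertices at random with $0,\dots,\ell-1$. Keep the arcs that increase the color by one modulo $\ell$.
2. Choose a uniform integer $i\in[1,\log_2N+3]$. Keep each vertex of color $0$ independently with probability $2^{-i}$.
3. Split each remaining vertex $x$ of color $0$ into $x$, in layer $0$, and $x'$, in layer $\ell$. The first keeps the outgoing arcs and the second keeps the incoming arcs. Then forget all directions.

Call $x$ *positive* if $d_L(x,x')=\ell$. A positive vertex lies on an $\ell$-cycle of $H$. For any other $x$ in layer $0$, parity gives $d_L(x,x')\ge\ell+2$.

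If $H$ has an $\ell$-cycle, then $L$ has exactly one positive vertex with probability $\Omega(1/\log N)$. Indeed, the cycle survives step 1 with probability at least $\ell^{-\ell}$. Suppose that $p\ge1$ vertices of color $0$ then lie on $\ell$-cycles. For the $i$ with $2p\le2^i<4p$, exactly one of them survives step 2 with probability at least $1/8$.

**Batches.** Let $r$ and $R$ be growing integers with $r^3R\le N$, and put $C=r^2R$. After padding with isolated pairs $x,x'$, divide layer $0$ into $O(N/(Cr))$ batches of size $Cr$. Write a batch as $\{x_{j,i}:j\in[C],\,i\in[r]\}$.

**The skeleton of a batch.** For each $j\in[C]$ there is a *block* $B_j$, consisting of a copy $L_j$ of $L$ and a hub $z_j$. There are also $2rR$ *terminals* $s_{i,a}$ and $t_{i,a}$, for $i\in[r]$ and $a\in[R]$. The terminal pairs $\{s_{i,a},t_{i,a'}\}$ with a common index $i$ are called *matched*. The edges are as follows.

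| Edge | Weight |
|---|---|
| Each edge of $L_j$ | $1$ |
| $z_j$ to each vertex of $L_j$ | $\ell$ |
| Each pair of hubs | $1$ |
| $s_{i,a}$ to $x_{j,i}$ in $L_j$, and $t_{i,a}$ to $x'_{j,i}$ in $L_j$ | $2\ell$ |
| Each matched pair of terminals | $5\ell+1$ |
| Each unmatched pair of terminals | $4\ell-1$ |

A vertex of $L_j$ is a *witness* if it lies on a path of length $\ell$ from $x_{j,i}$ to $x'_{j,i}$ in $L_j$, for some $i$.

**The expansion.** Block vertices become single nodes. Each terminal becomes a cloud of size $g$, the least power of $b$ that is at least $rN\log^2N$. A terminal has degree at most $3N$, and each of its edges receives its own port.

The skeleton has $O(CN)$ edges, so only $O(CN\log N)$ nodes lie outside terminal clouds. Therefore
$$n=(2+o(1))\,rRg,\qquad CN\le n\lesssim CN. \tag{1}$$
Each terminal has mass $\lesssim g$. Each block has total mass $\lesssim N$. A *witness node* of $G$ is a node in the territory of a witness.

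### 3.3 Analysis

**Lemma 3.** *Shortest paths in the skeleton have the following properties.*

1. *No terminal is an interior vertex.*
2. *A shortest path from $B_j$ to $B_{j'}$ stays in $B_j\cup B_{j'}$.*
3. *A shortest path from a terminal to $B_j$ has all its other vertices in $B_j$.*
4. *The direct edge is the only shortest path between two terminals, unless they are matched with index $i$ and some $x_{j,i}$ is positive. In that case every shortest path passes through such an $x_{j,i}$ in $L_j$, and all its interior vertices are witnesses.*

*Proof.* (1) Compare a two-edge path through a terminal with the distance between its ends.

- For two block vertices, the path costs $4\ell$ and the distance is at most $2\ell+1$.
- For a terminal and a block vertex, the path costs at least $6\ell-1$ and the distance is at most $4\ell$.
- For two terminals, the path costs at least $8\ell-2$ and the distance is at most $5\ell+1$.

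In each case the path is strictly longer.

(2) By (1), the path avoids terminals. Without terminals, blocks are joined only by the clique on the hubs, and a shortest path uses at most one edge of that clique.

(3) A path that first enters another block reaches $z_j$ at cost at least $3\ell+1$. Entering $B_j$ directly reaches $z_j$ at cost $3\ell$.

(4) By (1), we need only compare the direct edge with paths whose interior lies in the blocks. These cost at least $4\ell$, which settles unmatched pairs. For a matched pair, such a path costs $5\ell$ if it follows a length-$\ell$ path from a positive $x_{j,i}$ to $x'_{j,i}$. Otherwise it costs at least $5\ell+2$, since using a hub adds at least $2\ell\ge\ell+2$. The direct edge costs $5\ell+1$. ∎

**Lemma 4.** *For every batch, $\mathrm{OPT}_k\ge(1-o(1))\min\{1,\,k/(2r^2R^2)\}$. If the batch has exactly one positive vertex, then for large $N$,*
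$$\mathrm{OPT}_1\ge\frac1{3r^2},\qquad\text{and}\qquad f(\{v\})\lesssim\frac1{r^2R}\quad\text{for every non-witness node }v.$$

*Proof.* There are $(2-o(1))r^2R^2$ unmatched terminal pairs. By Lemmas 1 and 3(4), an interior node of the link of such a pair covers all $2g^2$ ordered node pairs between the two clouds. These sets of pairs are disjoint, so (1) gives the first claim.

Now let $x_{j,i}$ be the only positive vertex. Its copy in $L_j$ lies on every shortest path between the $R$ clouds of the $s_{i,a}$ and the $R$ clouds of the $t_{i,a}$. Its load is at least $2R^2g^2=(1/2-o(1))\,n^2/r^2$.

By (1), it remains to show that every non-witness node has load $\lesssim Rg^2$. Note that $N\le g/r$, and hence $Nn\le3Rg^2$.

- *Block nodes.* By Lemma 3, a trace through a non-witness vertex of $B_j$ has an end in $B_j$. One endpoint of the path thus lies in the territory of a vertex of $B_j$. The load is $\lesssim Nn$.
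- *Terminal clouds.* Apply Lemma 2(b) with $\beta=1$. A shortest path that starts with an edge to another terminal ends there. One that starts with an edge into $B_j$ ends in $B_j$ or at one of $R$ matched terminals. So $\Lambda\lesssim N+Rg\lesssim Rg$, and the load is $\lesssim Rg^2$.
- *Link interiors.* The ends of the link are non-witness nodes of the first two kinds. Lemma 2(a) applies. ∎

**Theorem 1.** *Assume the Cycle Hypothesis, and fix $0<\gamma\le2/5$ and $c>0$. Neither of the following tasks can be solved on sparse graphs in $O(n^{1+\gamma/2-c})$ time.*

*(a) Given that $\mathrm{OPT}_1\ge n^{-\gamma}$, find a set $S$ of at most $k$ nodes with $f(S)\ge\mathrm{OPT}_1/\alpha$. Here $k,\alpha\ge1$ and $k\alpha=O(n^\sigma)$, for any fixed $\sigma\ge0$ with $5\gamma+4\sigma\le2$.*

*(b) Given that $\mathrm{OPT}_k\ge0.9\,n^{\kappa-\gamma}$, find a $\rho$-prefix solution for $k=\lceil n^\kappa\rceil$. Here $\rho>0$ and $\kappa\in[0,\gamma]$ are any constants.*

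*Proof.* We may assume $c\le\gamma/2$. Suppose such an algorithm exists. We show how to detect $\ell$-cycles in $O(N^{2-c/3})$ time for every fixed $\ell$.

*Parameters.* Put $\eta=c/4$, and take $\sigma=0$ in case (b). Define $\nu$, $r$ and $R$ by
$$N=\nu^{1-\gamma-\sigma+3\eta},\qquad r=\lceil\nu^{\gamma/2-2\eta}\rceil,\qquad R=\lceil\nu^{\sigma+\eta}\rceil.$$
Then $N\le\nu\le N^2$. The condition $5\gamma+4\sigma\le2$ gives $r^3R=O(N\nu^{-8\eta})$, so the construction applies. Moreover $CN=\Theta(\nu)$, and hence $n=\nu^{1+o(1)}$.

*Reduction.* For each batch, build $G$ and run the algorithm, stopping it at its time bound. In case (b), keep only the first node returned.

Each retained node lies in at most two territories. For each corresponding vertex of $L$, search backward and forward through the layers. This decides in $O(N)$ time whether the vertex lies on a length-$\ell$ path from some $x$ to $x'$. Report a cycle only if one of these tests succeeds. The reduction thus has no false positives.

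*Correctness.* If $H$ has an $\ell$-cycle, then with probability $\Omega(1/\log N)$ some batch has exactly one positive vertex. By Lemma 4, the graph of this batch satisfies the promise:

- in case (a), because $3r^2\le n^\gamma$;
- in case (b), because $2r^2R^2=O(\nu^{\gamma-2\eta})$ is at most $n^\gamma$.

In case (a), a set of at most $k$ non-witness nodes has coverage $\lesssim k/(r^2R)$. This is less than $\mathrm{OPT}_1/\alpha$, since $R/(k\alpha)\ge\nu^{\eta-o(1)}$. So a correct output contains a witness node. In case (b), the same argument with budget one and $\alpha=1/\rho$ shows that the first node is a witness node. In both cases a test succeeds. Repeating the whole reduction $O(\log N)$ times gives success probability $2/3$.

*Time.* Building $G$ and running the tests take $\tilde O(n)$ time per batch. The algorithm takes
$$O(n^{1+\gamma/2-c})=CNr\cdot\nu^{-c/2+o(1)}.$$
There are $O(N/(Cr))$ batches and $\nu\ge N$, so the total is at most $N^{2-c/2+o(1)}$. The saving does not depend on $\ell$, which contradicts the hypothesis. ∎

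**Remark.** Since $\mathrm{OPT}_k\ge\mathrm{OPT}_1$, part (a) applies to ordinary approximation algorithms. Under the Cycle Hypothesis, it excludes nearly linear time at every budget $k\le n^\sigma$ with $\sigma<1/2$.

## 4 Square-Root Sampling Algorithm

We now show that the exponent $1/2$ is attained. The algorithm combines three known ideas:

- square-root savings from the symmetry between the two ends of a pair, as in average-degree estimation [10] and single-node betweenness approximation [1];
- Cohen's random ranks for reachability sets [7], which handle all nodes at once;
- adaptive sequencing [4, 6], which adds many nodes per round.

Throughout, $\epsilon>0$ is a small constant, and "with high probability" means with probability $1-n^{-a}$ for any desired constant $a$. Write $\Delta(v\mid S)=f(S\cup\{v\})-f(S)$.

### 4.1 The Algorithm

**Lemma 5.** *Given $S$ and $\tau\in[n^{-O(1)},1]$, one can compute estimates for all nodes $v$ such that, with high probability,*
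$$|\hat\Delta(v\mid S)-\Delta(v\mid S)|\le\epsilon\,(\Delta(v\mid S)+\tau).$$
*This takes $\tilde O(m/\sqrt\tau)$ time and $\tilde O(n)$ working space.*

The proof is in the appendix. In Algorithm 1, every use of $\hat\Delta$ is a fresh call with the current $\tau$. The list $S$ may contain repetitions, which count toward $|S|$. The parameter $J=\Theta_\epsilon(\log^3n)$ is fixed in the analysis.

**Algorithm 1.** Start with $S$ empty, $F=0$ and $\tau=1$. While $|S|<k$ and $k\tau\ge\epsilon F$, run the following *phase*.

1. Set $X=\{v:\hat\Delta(v\mid S)\ge\tau\}$.
2. While $X\ne\emptyset$ and $|S|<k$, run the following *round*.
   - Let $p=1$ if $|S|<J$, and $p=k-|S|$ otherwise. Draw $v_1,\dots,v_p$ independently and uniformly from $X$.
   - Let $X_0=X$ and $X_i=\{v\in X:\hat\Delta(v\mid S\cup\{v_1,\dots,v_i\})\ge\tau\}$. Compute each $X_i$ at most once, when needed.
   - If $|X_p|\ge(1-\epsilon)|X|$, put $j=p$. Otherwise find by bisection a $j$ with $|X_{j-1}|\ge(1-\epsilon)|X|>|X_j|$.
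   - Append $v_1,\dots,v_j$ to $S$, add $j\tau$ to $F$, and set $X=X_j$.
3. Replace $\tau$ by $(1-\epsilon)\tau$.

Finally, delete repetitions and pad the list to length $k$. This cannot hurt any prefix.

### 4.2 The Analysis

**Theorem 2.** *For every fixed $\epsilon>0$, a $(1-1/e-\epsilon)$-prefix solution can be found with high probability in $\tilde O(m\sqrt{k/\mathrm{OPT}_k})$ time, using $\tilde O(n)$ space beyond the graph.*

*Proof.* Suppose that all estimates satisfy Lemma 5. An estimate of at least $\tau$ then implies a gain of at least $(1-2\epsilon)\tau$. A smaller estimate implies a gain of at most $(1+3\epsilon)\tau$.

A phase that ends with $|S|<k$ has rejected every node. By submodularity, all gains are at most $(1+5\epsilon)\tau$ once $\tau$ is lowered. This bound also holds initially. In particular, $f(S)\le2F$ at all times.

*Time and space.* At the start of every phase,
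$$\mathrm{OPT}_k\le f(S)+2k\tau\le2F+2k\tau\le4k\tau/\epsilon.$$
Thus $\tau=\Omega(\mathrm{OPT}_k/k)=\Omega(1/n)$, and there are $O(\log n)$ phases.

At most $J$ rounds start with $|S|<J$. Every other round fills $S$ or shrinks $X$ by a factor $1-\epsilon$, so there are $O(\log^2n)$ of them. Each round makes $O(\log n)$ calls to Lemma 5. This proves the resource bounds.

*Most picks are good.* Call a pick *good* if its gain when appended is at least $(1-2\epsilon)\tau$. The first $J$ picks are good, since $X$ is always filtered against the current $S$.

In a later round, let $X^*_i$ be the set of nodes of $X$ whose true gain after $v_1,\dots,v_{i-1}$ is at least $(1-2\epsilon)\tau$. Let $Z_i$ indicate that $|X_i^*|\ge(1-\epsilon)|X|$ and $v_i\notin X_i^*$. Given the earlier draws, $Z_i=1$ has probability at most $\epsilon$. By a Chernoff bound, with high probability
$$Z_1+\dots+Z_i\le2\epsilon i+O(\log n)\quad\text{for all }i.$$
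The choice of $j$ and submodularity give $|X_i^*|\ge(1-\epsilon)|X|$ for all $i\le j$. So the $Z_i$ count all bad picks that are appended.

Summing over rounds, the first $i$ picks include at most $2\epsilon i+O(\log^3n)$ bad ones. For a sufficiently large $J$, they therefore include at most $3\epsilon i$ bad ones, for every $i$.

*Quality.* Fix $i\le|S|$. A good pick gains at least $1-7\epsilon$ times the largest available gain. It thus closes at least a fraction $(1-7\epsilon)/i$ of the remaining gap to $\mathrm{OPT}_i$. The first $i$ picks have coverage at least
$$\bigl(1-e^{-(1-7\epsilon)(1-3\epsilon)}\bigr)\mathrm{OPT}_i=(1-1/e-O(\epsilon))\,\mathrm{OPT}_i.$$

Suppose finally that the loop stops with $|S|<k$. The thresholds of successive picks are nonincreasing, so summation by parts gives $f(S)\ge(1-2\epsilon)(1-3\epsilon)F\ge F/2$. Hence
$$\mathrm{OPT}_k\le f(S)+2k\tau\le(1+4\epsilon)f(S),$$
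which handles the longer prefixes. Rescaling $\epsilon$ completes the proof. ∎

The running time is $\tilde O(n^{1+\gamma/2})$ in the setting of Theorem 1(b), and in that of Theorem 1(a) with constant $k$.

## 5 Extensions

### 5.1 The Worst Case for Combinatorial Algorithms

Since $k/\mathrm{OPT}_k\le2n$, Algorithm 1 takes $\tilde O(n^{3/2})$ time on every sparse graph. A second skeleton matches this exponent for combinatorial algorithms.

**Theorem 3.** *Let $k,\alpha\ge1$ satisfy $k\alpha=n^{o(1)}$. Suppose that a set $S$ of at most $k$ nodes with $f(S)\ge\mathrm{OPT}_1/\alpha$ can be found on sparse graphs in $O(n^\xi)$ time, where $\xi\ge1$. Then a combinatorial reduction detects triangles in $N$-vertex graphs in $O(N^{2\xi+c})$ time, for every $c>0$. Under the Combinatorial Triangle Hypothesis, a combinatorial algorithm must therefore have $\xi\ge3/2$.*

*Proof.* Take three copies $A_1,A_2,A_3$ of the vertex set. Join vertices in different parts when their originals are adjacent. Subsample $A_2$ as in step 2 of Section 3.2. If there is a triangle, then with probability $\Omega(1/\log N)$ some edge $a_1a_3$ between $A_1$ and $A_3$ lies in exactly one surviving triangle $a_1a_2a_3$.

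*Skeleton.* Let $R=\lceil N^\eta\rceil$ for a small $\eta>0$. The skeleton is the complete graph on the surviving vertices of $A_2$ and $R$ copies of each vertex of $A_1\cup A_3$. An edge has weight

- $3$ if it represents an adjacency between $A_2$ and another part;
- $7$ if it represents an adjacency between $A_1$ and $A_3$;
- $5$ otherwise.

A path with more than one edge costs at least $8$, unless it consists of two edges of weight $3$. So the only shortest paths with more than one edge are two-edge paths that represent triangles. Call a vertex a witness if it lies on such a path, and define witness nodes as before.

*Expansion.* Let $g$ be the least power of $b$ that is at least $3RN$. Each copy of a vertex of $A_1\cup A_3$ gets a cloud of size $g$, with a separate port for each edge.

Each vertex of $A_2$ gets a cloud of size between $3N$ and $3Nb$. Its edges to the $R$ copies of one vertex share a port, and its ports are otherwise distinct. All masses are $\lesssim g$, and $n=g^{2+o(1)}=N^{2+2\eta+o(1)}$.

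*Gap.* Lemma 2(b) applies to every non-witness vertex with $\Lambda\lesssim g$. It gives load $\lesssim g^2$ in the large clouds and $\lesssim R^2Ng\le Rg^2$ in the small ones. With Lemma 2(a), every non-witness node has load $\lesssim Rg^2$.

On the other hand, the port for $a_1$ in the cloud of $a_2$ lies on every shortest path between the clouds of $a_1$ and those of $a_3$. Its load is at least $R^2g^2$. Since $k\alpha=n^{o(1)}$, a correct output contains a witness node.

For each returned node, test in $O(N^2)$ time whether a vertex whose territory contains it lies in a triangle. With $O(\log N)$ repetitions, the total time is $N^{(2+2\eta)\xi+o(1)}$. Taking $\eta$ small proves the theorem. ∎

### 5.2 Group Betweenness

Theorems 1 and 3 also hold for group betweenness, where a pair contributes the fraction of its shortest paths that meet $S$. They hold whether or not endpoints count. Our upper bounds on load remain valid because these objectives are at most $f$. Our lower bounds on the optimum remain valid because they count only pairs for which the chosen node is interior to every shortest path.

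## 6 Conclusion

The sampling cost of approximate $k$-cover for landmark selection can be reduced from $\tilde O(k/\mathrm{OPT}_k)$ graph searches to $\tilde O(\sqrt{k/\mathrm{OPT}_k})$. Under the Cycle Hypothesis, no algorithm achieves a smaller exponent in the running time, whether or not it samples. Two questions remain open. We do not know whether the factor $\sqrt k$ is needed without the prefix property. We also do not know whether algebraic algorithms can beat the square root when $k/\mathrm{OPT}_k$ exceeds $n^{2/5}$.

## A Omitted Proof

*Proof of Lemma 5.* Fix $v$, and write $\Delta=\Delta(v\mid S)$ and $\theta=\sqrt\tau$. Let $P$ be the symmetric set of ordered pairs covered by $v$ but not by $S$. Define
$$\delta_s=\frac{|\{t:(s,t)\in P\}|}{n},\qquad w(s,t)=\frac{2(\delta_t+\theta)}{\delta_s+\delta_t+2\theta},\qquad y_s=\frac1n\sum_{t:(s,t)\in P}w(s,t).$$

**Variance.** Since $w(s,t)+w(t,s)=2$, both $\delta_s$ and $y_s$ have mean $\Delta$ for a uniform $s$. We have $y_s\le2\delta_s$, and also $y_s\le2\Delta/\delta_s+2\theta$ when $\delta_s>0$. Hence $y_s\le2\sqrt\Delta+2\theta$, and
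$$\mathrm{Var}(y_s)\le(2\sqrt\Delta+2\theta)\,\Delta\le4(\Delta+\tau)^2/\theta.$$

Draw $M=\lceil40/(\epsilon^2\theta)\rceil$ independent uniform sources $s_1,\dots,s_M$. Let $\bar y$ and $\bar\delta$ be the sample means of $y_{s_i}$ and $\delta_{s_i}$. By the Chebyshev and Markov inequalities, with probability at least $4/5$,
$$|\bar y-\Delta|\le\epsilon(\Delta+\tau)\qquad\text{and}\qquad\bar\delta\le10\Delta. \tag{2}$$
Let $U=\{(i,t):(s_i,t)\in P\}$, and let $\bar w$ be the mean of $w(s_i,t)$ over $U$. Then $\bar\delta=|U|/(Mn)$ and $\bar y=\bar\delta\,\bar w$. We estimate both factors for all $v$ simultaneously.

**Counting and sampling $U$.** Compute the shortest-path DAG of each $s_i$ in turn, regarding every node as its own descendant. Call $t\ne s_i$ *uncovered* if it is not a descendant of a node of $S$. Then $(s_i,t)\in P$ exactly when $t$ is an uncovered descendant of $v$.

Give each uncovered $(i,t)$ an independent exponential rank of rate one; as usual, $O(\log n)$ bits of precision suffice. Propagate minimum ranks up the DAG in $O(m)$ time. For each $v$, retain the pair of least rank over all sources so far. Store with it $d(s_i,v)$ and $d(v,t)=d(s_i,t)-d(s_i,v)$.

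If $U$ is empty, output zero. Otherwise the least rank is exponential with rate $|U|$, and the retained pair is uniform in $U$. Use $O(\epsilon^{-2}\log n)$ independent rankings. With high probability, the reciprocal of the mean least rank is $(1\pm\epsilon)|U|$, and the mean of $w$ over the retained pairs is $\bar w\pm\epsilon$.

**Evaluating the weights.** We need $\delta_t$ for each endpoint $t$ of a retained pair. Search from $O(\epsilon^{-2}\theta^{-1}\log n)$ fresh uniform sources $s$. The pair $(s,t)$ is in $P$ exactly when $t$ is uncovered from $s$ and $d(s,v)+d(v,t)=d(s,t)$. Since $d(v,t)$ was stored, this test takes constant time.

By a Chernoff bound, the observed frequencies are $\delta_t\pm\epsilon(\delta_t+\theta)$ with high probability. They determine every needed weight within a factor $1\pm O(\epsilon)$.

**Accuracy and cost.** As $w\le2$, the resulting estimate is $\bar y\pm O(\epsilon)\bar\delta$. By (2), it is $\Delta\pm O(\epsilon)(\Delta+\tau)$ with probability at least $3/4$. Take the median of $O(\log n)$ independent runs for each $v$, and rescale $\epsilon$. In total there are $\tilde O(1/\theta)$ sources, each processed in $\tilde O(m)$ time, and we store $\tilde O(1)$ words per node. ∎
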